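# Certificate lifetimes and the variance of set expressions on data sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ExpSketch summaries of length $m$ give an estimate of the weight $x$ of any set expression with variance about $x\Lambda/m$, where $\Lambda$ is the weight of the union of all sets involved. We ask which expressions, on which data, have to pay for the whole union.

We attach to each element of the result a *lifetime*: the range of hash values over which a sketch position can prove its membership. Let $Q\le x\Lambda$ be the sum of the weights of these elements, each divided by its mean lifetime. For ideal hashing and $m\ge100$, we give an unbiased estimator for arbitrary expressions, differences included, with variance at most $14Q/m+400x\Lambda/m^2$. If every Venn cell outside the result has weight at least $\sqrt{x\Lambda}$, no unbiased estimator has variance below $Q/(2m)$.

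We also consider queries on $d$ sets of bounded weight that filter one set by a nonconstant Boolean predicate of the others. For $m\ge\max\{d,100\}$, their optimal worst-case variance is determined, up to a constant factor, by the fractional block sensitivity of the predicate on accepted inputs.

## 1 INTRODUCTION

### 1.1 Data sketches

A data sketch replaces a large set by a short summary computed with hash functions. ExpSketch [14], a weighted form of the sketches of Cohen [6] and Broder [5], keeps the smallest value of each of $m$ hash functions. FastExpSketch [15] builds a summary with the same distribution more quickly. When different sets use the same hash functions, their sketches can be compared position by position.

### 1.2 Operations on data sketches

Let $\mathbb X$ be obtained from sets $\mathbb A_1,\dots,\mathbb A_d$ by unions, intersections and differences. Write $x$ for its weight and $\Lambda$ for the weight of $\mathbb A_1\cup\dots\cup\mathbb A_d$. Lemiesz [15] constructed an unbiased estimator of $x$ with variance about

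$$x\Lambda/m. \tag{1}$$

The same estimator is used in the recent work [16]. It is least accurate for rare queries, where $x\ll\Lambda$.

Formula (1) takes no account of the form of the expression. The estimator extracts one element from each position, the minimum of the union, although a position may display up to $d$ elements. The difficulty is that the memberships of the other elements are only partly visible. This leads to our question: **for which expressions and data is the factor $\Lambda$ necessary, and what replaces it otherwise?**

For two sets, likelihood methods are known to improve on counting equal positions [11, 17]. For $d$ sets, a position has the Marshall–Olkin distribution [18], and the estimator of [15] is essentially that of Arnold [2]. Likelihood estimation for this distribution is classical [20], but the full model has $2^d-1$ parameters, and asymptotic efficiency does not say how the error depends on the expression. Pagh, Stöckel and Woodruff [19] showed that methods based on independent permutations deteriorate for intersections of many sets.

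The closest work in spirit is that of Cohen and Kaplan [8], who use the samples that merging would discard; see also [9]. They work with bottom-$m$ sketches, in which all memberships are visible below a common threshold. ExpSketch lacks this property. Our results concern what can be extracted from ExpSketch without changing it.

### 1.3 Our contribution

First, we give an unbiased estimator for every expression, whose leading variance term depends on lifetimes instead of $\Lambda$ (Theorem 4.1). It takes a membership test as a parameter. With a syntactic test, it runs in polynomial time and needs no normal form. That test is exact when each set occurs once in the expression.

Second, we prove a lower bound for each individual data set (Theorem 5.1). For large $m$ it matches the upper bound for the exact test within a factor of 30, provided that the result is rare compared with every Venn cell outside it.

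Third, we determine the order of the worst-case variance of $\mathbb A_1\cap g(\mathbb A_2,\dots,\mathbb A_d)$ for every nonconstant Boolean function $g$, monotone or not, when $m\ge\max\{d,100\}$ (Theorem 6.1). The answer is a measure from query complexity. It can be bounded even when every disjunctive normal form of $g$ has width $\Omega(d)$.

## 2 EXP-SKETCH AS A RANDOM PROCESS

As in [15], hash values are ideal, independent and real-valued. An element of weight $w$ receives an $Exp(w)$ value at each position $k$. The entry $\mathbf A_{i,k}$ is the least such value in $\mathbb A_i$, or $\infty$ if the set is empty.

The *pattern* of an element is the set $T\subseteq\{1,\dots,d\}$ of indices of the sets that contain it. Let $\lambda_T$ be the total weight with pattern $T$, and assume that $\Lambda=\sum_T\lambda_T>0$. An expression is a Boolean function $f$ on patterns with $f(\emptyset)=0$, and $x=\sum_T\lambda_Tf(T)$. We call $T$ *accepted* if $f(T)=1$ and *rejected* otherwise.

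We read hash values as times. At each position, let every pattern $T$ arrive according to an independent Poisson process of rate $\lambda_T$. The first arrival times of patterns containing $i$, for $i=1,\dots,d$, have the joint law of the entries $\mathbf A_{i,k}$. Define the *mask*

$$D_k(t)=\{i:\mathbf A_{i,k}\le t\},$$

which is the union of the patterns that have arrived by time $t$.

A *record* is a pair $(t,R)$ with $t<\infty$ and $R=\{i:\mathbf A_{i,k}=t\}\ne\emptyset$. An arrival of $T$ at time $t$ produces the record with $R=T\setminus D_k(t-)$, unless this set is empty. Thus the sketches hide precisely the memberships in the current mask.

Let $\mathcal F_t$ be the history of position $k$ up to time $t$, and let $l\ne k$. We use three standard facts about Poisson processes (see [4]).

- **(P1)** Given $\mathcal F_t$, the processes $s\mapsto D_k(t+s)$ and $s\mapsto D_k(t)\cup D_l(s)$ have the same law.
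- **(P2)** The processes $t\mapsto D_k(t)\cup D_l(t)$ and $t\mapsto D_k(2t)$ have the same law.
- **(P3)** Let $H(t,T)$ be predictable with $\sum_T\lambda_T\int\mathbb E[|H|+H^2]\,dt<\infty$. Then the sum of $H$ over all arrivals, minus $\sum_T\lambda_T\int H\,dt$, has mean zero and second moment $\sum_T\lambda_T\int\mathbb E[H^2]\,dt$.

The first record $(M_k,T_k)$ of a position shows a complete pattern. Its two components are independent, with $M_k\sim Exp(\Lambda)$ and $\Pr[T_k=T]=\lambda_T/\Lambda$. For a real function $r$ on patterns and a set $C$ of $c\ge3$ positions, put

$$\mathrm{Ref}_C(r)=\frac{c-1}{\sum_{k\in C}M_k}\cdot\frac1c\sum_{k\in C}r(T_k).$$

For $r=f$ this is the estimator of [15]. The first factor has mean $\Lambda$ and second moment $\Lambda^2(c-1)/(c-2)$. By independence of the factors,

$$\mathbb E[\mathrm{Ref}_C(r)]=\sum_T\lambda_Tr(T),\qquad \operatorname{Var}[\mathrm{Ref}_C(r)]\le\frac{\Lambda}{c-2}\sum_T\lambda_Tr(T)^2. \tag{2}$$

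## 3 CERTIFICATE LIFETIMES

A *test* for $f$ is a function $\chi(T,D)\in\{0,1\}$ such that:

1. it depends on $T$ only through $T\setminus D$;
2. it does not increase when $D$ grows;
3. $\chi(T,\emptyset)=f(T)$.

If $\chi(T,D)=1$, then every pattern that agrees with $T$ outside $D$ is accepted. In other words, the visible memberships form a certificate. In particular, $\chi(T,D)=0$ whenever $T\subseteq D$.

The *exact test* returns 1 precisely when all those patterns are accepted. It is the largest test, but it may be hard to evaluate.

The *syntactic test* rewrites differences using complements and pushes the complements to the leaves. Call a leaf $\mathbb A_i$ or $\overline{\mathbb A}_i$ *confirmed* if $i\notin D$ and $T$ satisfies it. The test evaluates the expression with the confirmed leaves true and all other leaves false. If each set occurs once, subexpressions use disjoint variables, and induction shows that this test is exact.

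For any test, define

$$\sigma_l(T,D)=\inf\{s\ge0:\chi(T,D\cup D_l(s))=0\}.$$

For the syntactic test this takes one pass over the expression. Place $\mathbf A_{i,l}$ at confirmed leaves and 0 elsewhere, then read $\cup$ as maximum and $\cap$ as minimum.

The *lifetime* of an accepted pattern $T$ with $\lambda_T>0$ is $\tau_T=\sigma_k(T,\emptyset)$. Its law does not depend on $k$. Put

$$\theta_T=\frac1{\mathbb E[\tau_T]},\qquad Q=\sum_{T\text{ accepted}}\lambda_T\theta_T. \tag{3}$$

A lifetime ends no earlier than the first arrival of any pattern, and no later than the first arrival of $T$. Hence $0<\theta_T\le\Lambda$ and $Q\le x\Lambda$.

## 4 THE LIFETIME ESTIMATOR

### 4.1 Algorithm construction

Elements with pattern $T$ arrive at rate $\lambda_T$ and pass the test during an interval of length $\tau_T$. It is therefore natural to give each passing record the weight $1/\tau_T$. This is inverse-probability weighting [13], accumulated over time as in the martingale estimators of [7, 22].

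The sketch does not show what the lifetime would have been without the arrival that produced the record. By (P1), however, we can simulate it by continuing the current mask with another position. The simulation uses only the visible part of the pattern.

Let $q=\lfloor(m-3)/4\rfloor$. Choose a single position $k_0$ and groups $K,L,C$ of sizes $2q,q,q+2$, all disjoint.

**Algorithm 1** LifetimeEstimate$(\mathbf A_1,\dots,\mathbf A_d,\chi)$

1. $\delta\leftarrow M_{k_0}$
2. define $\displaystyle W(t,T,D)=\frac1q\sum_{l\in L}\frac{\chi(T,D)}{\max\{\delta,\ t+\sigma_l(T,D)\}}$
3. $\displaystyle Y\leftarrow\frac1{2q}\sum_{k\in K}\ \sum_{\text{records }(t,R)\text{ of }k}W(t,R,D_k(t-))$
4. define $\displaystyle p(T)=\frac1{2q}\sum_{k\in K}\int_0^\infty W(t,T,D_k(t))\,dt$
5. **return** $\hat x=Y+\mathrm{Ref}_C(f-p)$

Line 1 sets a cutoff for very short lifetimes. Line 2 averages the simulated weights, and line 3 sums them over the records.

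Line 4 measures how much opportunity pattern $T$ actually had to be counted. This can fluctuate simultaneously for many patterns, since one early arrival may mask many sets. Line 5 corrects that fluctuation, and the bias of the cutoff, in the manner of a difference estimator from survey sampling. The output may be negative.

The function $p$ is needed only at the $q+2$ complete patterns seen in $C$. Each of its integrals splits into at most $d+1$ elementary pieces. With the syntactic test and an expression of length $\ell\ge d$, the algorithm uses $O(m^3d\ell)$ arithmetic operations and logarithms.

### 4.2 Bias and variance

**Theorem 4.1.** *For every expression, test and data set, and every $m\ge100$, Algorithm 1 is unbiased and*

$$\operatorname{Var}[\hat x]\le\frac{14\,Q}{m}+\frac{400\,x\Lambda}{m^2}. \tag{4}$$

*Proof.* Write $\hat x-x=Z_1+Z_2$, where

$$Z_1=Y-\sum_T\lambda_Tp(T),\qquad Z_2=\mathrm{Ref}_C(f-p)-\sum_T\lambda_T\bigl(f(T)-p(T)\bigr).$$

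For rejected $T$, both $W$ and $f-p$ vanish, so only accepted patterns contribute below.

The function $W$ depends on $T$ only through $T\setminus D$, and it vanishes for $T\subseteq D$. The sum over records in line 3 is therefore the sum of $W(t,T,D_k(t-))$ over all arrivals. Given $\delta$ and the positions in $L$, this integrand is predictable, is at most $1/\delta$, and vanishes after $\tau_T$. By (P3) and independence of the positions in $K$,

$$\mathbb E[Z_1]=0,\qquad \mathbb E[Z_1^2]=\frac1{2q}\sum_T\lambda_T\int_0^\infty\mathbb E\bigl[W(t,T,D_k(t))^2\bigr]dt. \tag{5}$$

By (2), $Z_2$ has mean zero given all positions outside $C$, and

$$\mathbb E[Z_2^2]\le\frac\Lambda q\sum_T\lambda_T\,\mathbb E\bigl[(f(T)-p(T))^2\bigr]. \tag{6}$$

Thus $\hat x$ is unbiased and $\operatorname{Var}[\hat x]=\mathbb E[Z_1^2]+\mathbb E[Z_2^2]$.

Fix an accepted $T$ with $\lambda_T>0$. In the rest of this section write $\tau=\tau_T$, $\theta=\theta_T$ and $F(s)=\Pr[\tau\le s]$.

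We first bound (5). Given $\mathcal F_t$ and $\delta$, the variable $W(t,T,D_k(t))$ is an average of $q$ independent terms. By (P1), each has the conditional law of $\mathbf 1[\tau>t]/\max\{\delta,\tau\}$. Its conditional mean is at most

$$H_t=\mathbb E\bigl[\mathbf 1[\tau>t]/\tau\bigm|\mathcal F_t\bigr].$$

Consequently,

$$\int_0^\infty\mathbb E[W^2]\,dt\le\int_0^\infty\mathbb E[H_t^2]\,dt+\frac1q\,\mathbb E\Bigl[\frac{\tau}{\max\{\delta,\tau\}^2}\Bigr].$$

The first term is at most $16\theta/3$ by Lemma 4.3. For the second, use Lemma 4.2, the inequality $\theta\le\Lambda$, and the fact that $\delta\sim Exp(\Lambda)$ is independent of $\tau$:

$$\mathbb E\Bigl[\frac1{\max\{\delta,\tau\}}\Bigr]=\int_0^\infty\frac{\Pr[\delta\le s]\,F(s)}{s^2}\,ds\le\int_0^\infty\frac{\min\{1,\Lambda s\}^2}{s^2}\,ds=2\Lambda.$$

Hence

$$\mathbb E[Z_1^2]\le\frac{8Q}{3q}+\frac{x\Lambda}{q^2}. \tag{7}$$

We now bound (6). The variable $p(T)$ is the average, over the $2q^2$ pairs $(k,l)\in K\times L$, of

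$$\pi_{k,l}=\int_0^{\sigma_k(T,\emptyset)}\frac{dt}{\max\{\delta,\ t+\sigma_l(T,D_k(t))\}}.$$

Given $\delta$, each of these is independent of all those that share no index with it, and at most $3q$ pairs share an index with a given pair. Lemma 4.4 and $\mathbb E[\delta^2]=2/\Lambda^2$ give

$$\mathbb E[(1-p(T))^2]\le\frac{\theta^2\,\mathbb E[\delta^2]}4+13\cdot\frac{3q}{2q^2}\le\frac{\theta}{2\Lambda}+\frac{39}{2q}.$$

Combining this with (6) and (7),

$$\operatorname{Var}[\hat x]\le\frac{19\,Q}{6q}+\frac{41\,x\Lambda}{2q^2}.$$

For $m\ge100$ we have $q\ge(m-6)/4\ge0.235\,m$, which yields (4). □

The first lemma is a form of the "new better than used" property of monotone systems [3].

**Lemma 4.2.** *For all $s>0$, $F(s)\le\theta s$.*

*Proof.* Divide time into intervals of length $s$. Independently for each interval, the patterns arriving in it suffice on their own to make the test fail with probability $F(s)$. So $\tau$ is at most $s$ times a geometric variable of mean $1/F(s)$, and $1/\theta\le s/F(s)$. □

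The next lemma is the main step. The unaveraged weight $1/\tau$ would give the second moment $\mathbb E[1/\tau]$, which is infinite already for an exponential lifetime.

**Lemma 4.3.** *We have $\int_0^\infty\mathbb E[H_t^2]\,dt\le16\theta/3$.*

*Proof.* For $s>t$ put $G_s=\mathbf 1[\tau\le s]$ and $u_{t,s}=\Pr[t<\tau\le s\mid\mathcal F_t]$. We first show

$$\operatorname{Var}\bigl[\mathbb E[G_s\mid\mathcal F_t]\bigr]\le\frac ts\operatorname{Var}[G_s], \tag{8}$$

by the argument behind the inequality of Dembo, Kagan and Shepp [10].

Suppose that $t/s=a/b$ for integers $a<b$, and split $[0,s]$ into $b$ equal intervals. Then $G_s$ is a symmetric function of $b$ independent, identically distributed sets, namely the unions of the patterns arriving in each interval. In its Hoeffding decomposition, conditioning on the first $a$ sets retains a fraction $\binom aj/\binom bj\le a/b$ of the variance of order $j\ge1$. This proves (8) for rational ratios. The general case follows because its left side is nondecreasing in $t$.

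We have $\mathbb E[G_s\mid\mathcal F_t]=G_t+u_{t,s}$ and $G_tu_{t,s}=0$. With $\rho(s)=F(s)/s$, inequality (8) gives

$$\begin{aligned}\mathbb E[u_{t,s}^2]&\le F(s)^2+\frac tsF(s)\bigl(1-F(s)\bigr)-F(t)\\&=\Bigl(1-\frac ts\Bigr)F(s)^2+t\bigl(\rho(s)-\rho(t)\bigr).\end{aligned} \tag{9}$$

Since $H_t=\int_t^\infty u_{t,s}\,s^{-2}ds$, the Cauchy–Schwarz inequality yields

$$H_t^2\le2t^{-1/2}\int_t^\infty u_{t,s}^2\,s^{-5/2}ds.$$

Take expectations, insert (9), and integrate over $t\ge\varepsilon>0$. The first term of (9) contributes at most

$$\int_0^\infty F(s)^2s^{-5/2}\int_0^s2t^{-1/2}\Bigl(1-\frac ts\Bigr)dt\,ds=\frac83\int_0^\infty\frac{F(s)^2}{s^2}\,ds\le\frac{16}3\theta,$$

because $F(s)\le\min\{1,\theta s\}$.

For the second term substitute $s=yt$. The integrals converge absolutely since $\rho(t)\le1/t$, and the contribution is

$$2\int_1^\infty y^{-5/2}\int_\varepsilon^\infty\bigl(\rho(yt)-\rho(t)\bigr)\frac{dt}t\,dy=-2\int_1^\infty y^{-5/2}\int_\varepsilon^{y\varepsilon}\rho(t)\,\frac{dt}t\,dy\le0.$$

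Letting $\varepsilon\to0$ completes the proof. □

**Lemma 4.4.** *For every fixed $\delta>0$,*

$$0\le1-\mathbb E[\pi_{k,l}]\le\theta\delta/2\qquad\text{and}\qquad\mathbb E[\pi_{k,l}^2]\le13.$$

*Proof.* By (P1) and Fubini's theorem, $\mathbb E[\pi_{k,l}]=\mathbb E[\tau/\max\{\delta,\tau\}]$. Hence

$$1-\mathbb E[\pi_{k,l}]=\frac1\delta\int_0^\delta F(s)\,ds,$$

and Lemma 4.2 gives the first claim.

Let $\tau$ be the lifetime at position $k$, and let $t^*\le\tau$ be the first time at which $\chi(T,D_k(t)\cup D_l(t))=0$. By (P2), $2t^*$ has the law of $\tau$. For $t<t^*$, monotonicity of the test gives $\sigma_l(T,D_k(t))\ge t^*$. Therefore

$$0\le\pi_{k,l}\le\int_0^{t^*}\frac{dt}{t+t^*}+\int_{t^*}^{\tau}\frac{dt}t=2\ln2+V_1-V_2,$$

where $V_1=\ln(\theta\tau)$ and $V_2=\ln(2\theta t^*)$ have the same law.

By Lemma 4.2, $\Pr[V_1<-y]\le e^{-y}$, so the negative part of $V_1$ has second moment at most 2. The positive part has second moment at most $4/e^2$, because $(\ln z)^2\le4z/e^2$ for $z\ge1$ and $\mathbb E[\theta\tau]=1$. Since $V_1-V_2$ has mean zero,

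$$\mathbb E[\pi_{k,l}^2]\le(2\ln2)^2+4\,(2+4/e^2)<13.\qquad\square$$

### 4.3 Three scenarios

Assume that every set has weight at most $n$, and use the exact test. In these examples it coincides with the syntactic one.

**Scenario 1.** Let $\mathbb X=\mathbb A_1\setminus(\mathbb A_2\cup\dots\cup\mathbb A_d)$. Masking any index destroys the certificate, so $Q=x\Lambda$. Here (4) gives no improvement on (1).

**Scenario 2.** Let $\mathbb X=\mathbb A\cap\bigcup_{i\le r}(\mathbb B_i\setminus\mathbb C_i)$. Every accepted pattern has a certificate involving three sets, so $Q\le3nx$. In contrast, $\Lambda$ can be of order $rn$.

**Scenario 3.** Let $\mathbb X=\mathbb A\setminus\bigcup_{i\le r}(\mathbb B_i\cap\mathbb C_i)$, where each $\mathbb B_i$ and $\mathbb C_i$ has weight $n$ and sets with different indices $i$ are disjoint. An element lying only in $\mathbb A$ has lifetime

$$\min\bigl\{\mathbf A_k,\ \min_i\max\{\mathbf B_{i,k},\mathbf C_{i,k}\}\bigr\}.$$

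Then $\theta=\Theta(rn)$ if $\mathbb B_i=\mathbb C_i$ for all $i$, whereas $\theta=\Theta(\sqrt r\,n)$ if these pairs are disjoint. So the lifetimes depend on the overlaps as well as on the expression and the set weights. Algorithm 1 adapts to the overlaps without being told them.

## 5 LOWER BOUNDS

From now on, lifetimes and $Q$ refer to the exact test.

### 5.1 A fixed data set

Fix $\mu>0$. Call a rejected pattern $Z$ a *decoy* if $Z=\emptyset$ or $\lambda_Z\ge\mu$. For accepted $T$ with $\lambda_T>0$, let $\tau_T^\mu$ be the first time at which some decoy agrees with $T$ outside $D_k(t)$. Put

$$\theta_T^\mu=\frac1{\mathbb E[\tau_T^\mu]},\qquad Q_\mu=\sum_{T\text{ accepted}}\lambda_T\theta_T^\mu.$$

We have $Q_\mu\le Q$, with equality if all rejected patterns are decoys.

Let $\lambda^h$ be the data set in which each accepted weight $\lambda_T$ is multiplied by $1+h\theta_T^\mu$. In this data set the expression has weight $x+hQ_\mu$.

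**Theorem 5.1.** *Let $x>0$, $\mu>0$ and $m\ge1$. Every estimator that is unbiased on $\lambda^h$ for all $h$ near zero satisfies, on $\lambda$,*

$$\operatorname{Var}[\hat x]\ge\frac{Q_\mu}{m\,(1+Q_\mu/\mu^2)}. \tag{10}$$

*If $Q_\mu\le\mu^2$, then every estimator, biased or not, has mean squared error at least $Q_\mu/(16m)$ on $\lambda$ or on $\lambda^h$, where $h=(2mQ_\mu)^{-1/2}$.*

*Proof.* Observing a position is equivalent to observing the Markov chain $D_k(t)$. For nonempty $R$ disjoint from $D$, this chain jumps from $D$ to $D\cup R$ at rate $a(D,R)+h\,a'(D,R)$, where

$$a(D,R)=\sum_{T\setminus D=R}\lambda_T,\qquad a'(D,R)=\sum_{\substack{T\setminus D=R\\ T\text{ accepted}}}\lambda_T\theta_T^\mu.$$

The likelihood formula for jump processes [4] gives the Fisher information of one position at $h=0$:

$$I=\mathbb E\int_0^\infty\sum_R\frac{a'(D_k(t),R)^2}{a(D_k(t),R)}\,dt.$$

Terms with $a=0$ are omitted. We split the remaining terms into two kinds.

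Suppose first that no decoy $Z$ has $Z\setminus D_k(t)=R$. Then every accepted $T$ with $T\setminus D_k(t)=R$ has $\tau_T^\mu>t$. By Cauchy–Schwarz, the term is at most the sum of $\lambda_T(\theta_T^\mu)^2$ over these patterns. All terms of this kind contribute at most

$$\sum_T\lambda_T(\theta_T^\mu)^2\,\mathbb E[\tau_T^\mu]=Q_\mu.$$

Otherwise $a\ge\mu$ and $a'\le Q_\mu$, so the term is at most $(Q_\mu/\mu)\,a'$. Once a nonempty decoy agrees with $T$ outside the mask, it continues to do so, and its next arrival puts all of $T$ inside the mask. Hence $T$ contributes to terms of this kind for an expected time of at most $1/\mu$. These terms contribute at most $Q_\mu^2/\mu^2$ in total. Therefore

$$I\le Q_\mu\,(1+Q_\mu/\mu^2).$$

The likelihood ratio of a position is a product of at most $d$ linear factors in $h$ and a factor $e^{-hS}$, where $S\ge0$ has exponential tails. It is therefore differentiable in $L^2$ at zero. The Cramér–Rao inequality gives $\operatorname{Var}[\hat x]\ge Q_\mu^2/(mI)$, which proves (10).

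For $h\ge0$, the Kullback–Leibler divergence between one position under $\lambda$ and under $\lambda^h$ is

$$\mathbb E\int_0^\infty\sum_R\bigl(ha'-a\ln(1+ha'/a)\bigr)\,dt\le\frac{h^2I}2.$$

Under the assumptions of the second claim, the divergence for $m$ positions is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

The two true values differ by $\Delta=hQ_\mu$. For any output, the two squared errors sum to at least $\Delta^2/2$. Integrating this over the common part of the two laws shows that one mean squared error is at least $\Delta^2/8=Q_\mu/(16m)$. □

**Corollary 5.2.** *Suppose that $x>0$ and every nonempty rejected pattern has weight at least $\sqrt{x\Lambda}$. Then every unbiased estimator has variance at least $Q/(2m)$. For $m\ge400\,x\Lambda/Q$, Algorithm 1 with the exact test has variance at most $15Q/m$.*

*Proof.* Take $\mu=\sqrt{x\Lambda}$, so that $Q_\mu=Q\le\mu^2$, and apply (10) and (4). □

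For any fixed positive weights on the rejected patterns, the hypothesis holds once $x$ is small enough. It can, however, require $x/\Lambda$ to be exponentially small in $d$. The next two results need no such condition.

### 5.2 Estimators without false alarms

Say that an estimator has *no false alarms* if it returns 0 on every array of sketches that could come from sets with $\mathbb X=\emptyset$. Both the estimator of [15] and Algorithm 1 have this property, since both return 0 when no record passes the test.

**Proposition 5.3.** *On every data set, an estimator without false alarms satisfies*

$$\Pr[\hat x\ne0]\le m\sum_{T\text{ accepted}}\lambda_T\,\mathbb E[\tau_T].$$

*Proof.* By (P3), the right side is the expected number of records that pass the exact test. Suppose that none passes. Then each record can be explained by a rejected pattern. For each record, create one element with that pattern, with the recorded hash value at that position and very large values elsewhere. These elements produce the same array and have $\mathbb X=\emptyset$, so the output is 0. □

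For example, suppose that all elements of $\mathbb X$ have mean lifetime $1/\theta$. Such an estimator then needs $m\ge\theta/(2x)$ merely to return a nonzero answer with probability $1/2$. Theorem 4.1 gives constant relative error with $m=O(\theta/x+\sqrt{\Lambda/x})$.

## 6 THE WORST CASE OVER DATA SETS

Let $g$ be a nonconstant Boolean function on subsets of $\{2,\dots,d\}$. Consider the query

$$\mathbb X=\mathbb A_1\cap g(\mathbb A_2,\dots,\mathbb A_d),$$

which selects the elements of $\mathbb A_1$ whose other memberships satisfy $g$.

For $S$ with $g(S)=1$, a block $B$ is *sensitive* if $g(S\triangle B)=0$. Define

$$b(g)=\max_{S:\,g(S)=1}\ \max\Bigl\{\sum_Bu_B\ :\ u_B\ge0,\ \sum_{B\ni i}u_B\le1\text{ for all }i\Bigr\},$$

where $B$ ranges over the sensitive blocks of $S$. This is the *fractional block sensitivity* of $g$ on accepted inputs [1, 12, 21]. It lies between 1 and $d-1$.

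Let $\kappa(g,m)$ be the infimum of the numbers $\kappa$ for which some unbiased estimator has variance at most $\kappa nx/m$ on all data sets in which every set has weight at most $n$. By scaling, it does not depend on $n$.

**Theorem 6.1.** *For every nonconstant $g$ and every $m\ge100$,*

$$\frac{b(g)}4\le\kappa(g,m)\le28\bigl(1+b(g)\bigr)+\frac{400\,d}m.$$

*In particular, $\kappa(g,m)=\Theta(b(g))$ for $m\ge\max\{d,100\}$. For $m\ge8d^4$, even a biased estimator has mean squared error at least $b(g)\,nx/(64m)$ on some such data set with $x>0$.*

*Proof.* Write $b=b(g)$. For the upper bound, fix an accepted pattern $T=\{1\}\cup S$. By linear programming duality there are numbers $c_2,\dots,c_d\ge0$, of sum at most $b$, that give total weight at least 1 to every sensitive block of $S$. Put $c_1=1$.

If the exact test fails under a mask $D$, then $D$ contains index 1 or a sensitive block. In both cases $\sum_{i\in D}c_i\ge1$. Since $\Pr[i\in D_k(s)]\le ns$, Markov's inequality gives

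$$\Pr[\tau_T\le s]\le(1+b)\,ns.$$

Integrating, $\mathbb E[\tau_T]\ge1/(2(1+b)n)$. Hence $Q\le2(1+b)nx$. Also $\Lambda\le dn$, so (4) gives the upper bound.

For the lower bound, choose $S$ and $(u_B)$ attaining $b$. A basic optimal solution uses fewer than $d$ blocks. Put $T=\{1\}\cup S$, and build the following data set:

- each used block $B$, as a pattern, has weight $nu_B/2$;
- for each used block $B$, the pattern $T\triangle B$ has weight $\mu=n/(4d)$;
- the pattern $T$ has weight $x=n/(16d^3)$.

Patterns of the first kind are rejected because they do not contain index 1. Those of the second kind are decoys. Every set has weight at most $n/2+n/4+x$, which remains below $n$ if $x$ is doubled.

As soon as a used block $B$ arrives, the decoy $T\triangle B$ agrees with $T$ outside the mask. These blocks arrive at total rate $nb/2$, so

$$nb/2\le\theta_T^\mu\le\Lambda\le dn.$$

It follows that $xnb/2\le Q_\mu\le\mu^2$. Inequality (10) now gives variance at least $bnx/(4m)$.

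Finally, if $m\ge8d^4$, the perturbation in the second part of Theorem 5.1 satisfies

$$h\theta_T^\mu=\sqrt{\theta_T^\mu/(2mx)}\le1.$$

Both data sets are then admissible, and their true values lie in $[x,2x]$. On one of them the mean squared error is at least $bnx/(32m)$, which proves the last claim. □

For parity, $b(g)=d-1$. The worst case of (1) is then optimal up to a constant factor.

Long normal forms, on the other hand, need not make a query hard. Take a binary linear code of length $N=d-1$ whose distance and dual distance are both at least $N/10$; such codes exist for all large $N$ by the Gilbert–Varshamov argument. Let $g$ accept the non-codewords. Codes are used for related separations in [12].

Any assignment to fewer than $N/10$ coordinates extends to a codeword. Hence every satisfiable term in a disjunctive normal form of $g$ has at least $N/10$ literals.

However, a non-codeword $S$ has at most one codeword at distance less than $N/20$. Give weight $20/N$ to each coordinate. If that codeword exists, add weight 1 to one coordinate where it differs from $S$. Every sensitive block now has weight at least 1, so $b(g)\le21$. The exact test for this predicate amounts to Gaussian elimination. Thus, for $m\ge\max\{d,100\}$, Algorithm 1 attains variance $O(nx/m)$ in polynomial time, whereas (1) can be of order $dnx/m$.

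## 7 CONCLUSIONS

**Contribution 1:** An unbiased estimator for arbitrary set expressions on unchanged sketches. Its leading variance term is governed by certificate lifetimes, and the weight of the union appears only in a term of order $1/m^2$.

**Contribution 2:** A lower bound for individual data sets. For large $m$, it shows that the lifetime formula is optimal up to a constant factor when the result is rare compared with every Venn cell outside it. We do not claim optimality on every data set.

**Contribution 3:** A characterization of the worst-case variance of Boolean selection queries by fractional block sensitivity, for $m\ge\max\{d,100\}$.

The optimality statements concern the exact test, while the general polynomial running time concerns the syntactic test. The constants have not been optimized, and we report no experiments.
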